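# Order-Optimal Regret for Online Multi-class Cost-sensitive Learning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In online cost-sensitive learning, a learner predicts a distribution over labels for each instance and then sees a full vector of costs in $[0,1]$, chosen by an adversary. We determine the minimax regret of this problem, up to universal constants, for every hypothesis class. Over $T$ rounds, against hypotheses of total cost at most $L\le T$, it is
$$\Theta\big(\min\{T,\ d+\sqrt{dL}\}\big),$$
where $d$ is a Littlestone dimension in which labels are replaced by sets of labels. The same law holds under any hereditary restriction on the set of labels with less than maximal cost, and so covers ordinary classification with infinitely many labels. For an arbitrary family of bounded cost vectors with sequential minimax dimension $O(\gamma^{-\alpha})$, we lower the known regret exponent from $(\alpha+1)/(\alpha+2)$ to $\max\{1/2,\alpha/(\alpha+1)\}$, which is optimal in the worst case. The upper bounds come from one black-box ensemble method, which is explicit but not computationally efficient.

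**Keywords:** cost-sensitive learning, multi-class classification, online learning, stochastic ensembles, chaining

## 1. INTRODUCTION

In applications such as fraud and intrusion detection, the cost of a decision varies from one example to the next, and the examples may be produced by an opponent. Abe, Zadrozny and Langford [1] modelled the first feature by attaching a vector of costs to each example. The second calls for guarantees on arbitrary sequences. A basic question is how much more than the best hypothesis in a class a learner must then pay. This excess is called the *regret*.

Earlier work can be divided into three groups. The first concerns reductions in the batch setting. Cost-proportionate rejection sampling handles two classes [18]. For many classes, a variant of gradient boosting with stochastic ensembles (GBSE) drives the training cost to zero under a weak learning condition [1]. That guarantee does not address problems in which some cost is unavoidable.

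The second group concerns online learning with the zero-one loss, which is governed by the Littlestone dimension $d$ [13, 4, 7]. For two classes the optimal regret is $\Theta(\sqrt{dT})$ [2]. It is $\Theta(d+\sqrt{dL})$ when the best hypothesis makes $L$ mistakes [8]. For arbitrary label sets, Hanneke et al. [11] obtained $\sqrt{dT}$ up to a logarithmic factor, which Ashkezari and Ben-David [3] recently removed.

The third group allows general costs. Hedge has regret $O(\sqrt{L\ln|\mathcal H|}+\ln|\mathcal H|)$ for a finite class [9]. Sequential Rademacher complexity [15] applies to infinite classes, but can be vacuous for learnable problems [11]. Raman, Subedi and Tewari [16, 17] characterized learnability by a scale-sensitive dimension $\mathrm{sm}_\gamma$ and proved regret of order $\inf_\gamma\{\gamma T+\sqrt{\mathrm{sm}_\gamma T\log T}\}$.

To our knowledge, the optimal dependence on $L$ for every class has been known only with two labels. Yet $L\ll T$ is the usual situation in cost-sensitive learning, where expensive events are rare.

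In this paper, we give a method based on three techniques: (1) component learners that can be repaired by short corrections; (2) random corrections made at a rate proportional to cost; and (3) a stochastic ensemble that weights *pairs* of components. With costs in $[0,1]$, full feedback and stochastic predictions, it gives the following results.

- **The minimax regret of every class** is $\Theta(\min\{T,d+\sqrt{dL}\})$ for $L\le T$, under unrestricted costs and under every hereditary cost model (Theorem 4). The number of labels matters only through the dimension $d$ of Section 2.2.
- **A conversion with no logarithmic loss.** In any problem with $\{0,1\}$-valued costs, a deterministic learner with mistake bound $m$ yields regret $O(m+\sqrt{mL})$, without knowledge of $L$ or $T$ (Theorem 2).
- **A polynomial improvement for arbitrary cost models** over the bound of [16, 17], with the optimal worst-case exponent when $\mathrm{sm}_\gamma$ grows polynomially (Theorems 3 and 5).

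We also show that the noise-free difficulty of a problem ceases to determine its regret when the cost range varies greatly between instances (Theorem 6).

Some cases of Theorem 4 were known. These are two labels [8], the zero-one loss with $L=T$ [3], and unrestricted costs with $L=T$, which follows from [15, 2] by thresholding the costs. The closest argument is that of [3], which also uses one-sided approximations of the comparator and needs to control their disagreements.

## 2. PRELIMINARIES

We first describe the learning problem and then the two dimensions used in our bounds.

### 2.1 Online cost-sensitive learning and cost models

Let $X$ and $Y$ be sets and let $\mathcal H\subseteq Y^X$ be nonempty. A *cost model* is a set $\mathcal C\subseteq[0,1]^Y$. For a distribution $g$ on $Y$, write $C(g)=\mathrm E_{y\sim g}C_y$. Distributions refer to a $\sigma$-field that makes the cost vectors measurable, and labels are identified with point masses.

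In round $t$ the learner sees $x_t$, predicts a distribution $\pi_t$, sees $C_t\in\mathcal C$, and pays $\ell_t=C_t(\pi_t)$. We write
$$M=\sum_t\ell_t,\qquad L(h)=\sum_t C_t(h(x_t)).$$
The *minimax regret* is
$$R(T,L)=\inf_{\text{learners}}\ \sup\ \big(M-L(h)\big),$$
where the supremum is over sequences of length $T$ and $h\in\mathcal H$ with $L(h)\le L$. Our learners compute $\pi_t$ deterministically, so their guarantees hold even when the adversary sees $\pi_t$.

A nonempty family $\mathcal S$ of subsets of $Y$ is *hereditary* if it is closed under taking subsets. It defines the *hereditary cost model*
$$\mathcal C_{\mathcal S}=\Big\{C\in[0,1]^Y:\ \{y: C_y<\sup\nolimits_{y'}C_{y'}\}\in\mathcal S\Big\}.$$
Taking all subsets gives the unrestricted cost vectors of [1], scaled to $[0,1]$. Sets of size at most one give importance weighted classification, up to an additive shift. Sets of size at most $s$ give problems with up to $s$ answers that earn full or partial credit.

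### 2.2 Dimensions and other notation

**DEFINITION 1.** *An $\mathcal S$-tree is a complete binary tree whose internal nodes carry triples $(x,A_0,A_1)$, with $x\in X$ and disjoint $A_0,A_1\in\mathcal S$. A class $V$ shatters the tree if, for every root-to-leaf path, some $h\in V$ satisfies $h(x)\in A_\sigma$ at each node of the path, where $\sigma$ is the branch taken. We let $\dim(V)$ be the supremum of the depths of shattered trees, with $\dim(\emptyset)=-1$, and put $d=\dim(\mathcal H)$.*

For sets of size at most one, $d$ is the multi-class Littlestone dimension [7]. For unrestricted costs, it is the Littlestone dimension of the relational hypotheses $(x,A)\mapsto I(h(x)\in A)$. The two can differ. For all functions from $n$ points to $2^b$ labels, they are $n$ and $nb$. In every case $d\le\log_2|\mathcal H|$.

For general cost models we use the dimension of [17], written recursively.

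**DEFINITION 2.** *Fix $\gamma>0$ and let*
$$V[x,g,C]=\{h\in V: C_{h(x)}\le C(g)-\gamma\}.$$
*The sequential minimax dimension has $\mathrm{sm}_\gamma(\emptyset)=-1$ and $\mathrm{sm}_\gamma(V)\ge0$ for nonempty $V$. For $n\ge0$, we have $\mathrm{sm}_\gamma(V)\ge n+1$ exactly when there is an $x$ such that every distribution $g$ admits a $C\in\mathcal C$ with $\mathrm{sm}_\gamma(V[x,g,C])\ge n$.*

We write $z_+=\max\{z,0\}$. We use the standard change of measure inequality for distributions on a finite set:
$$\mathrm E_Q f\le \mathrm{KL}(Q\|P)+\ln\mathrm E_P e^f.\tag{1}$$

## 3. THE METHODOLOGY

Our method reduces regret minimization to learning from corrections. We present its three ingredients in turn and then derive the guarantees.

### 3.1 Correctable learners

A *component learner* has a set of states and an initial state. In state $s$ it predicts a distribution $g(s,x)$ on instance $x$. For each example $(x,C)$ it also specifies a finitely supported distribution $q(\cdot\mid s,x,C)$ over states, which we call *corrections*. The next condition plays the part of a weak learning condition.

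**DEFINITION 3.** *A component learner is $(m,\gamma)$-correctable if every $h\in\mathcal H$ has a set $G_h$ of states, containing the initial state, and a function $\phi_h:G_h\to[0,m]$ with the following property. Whenever $s\in G_h$, $x\in X$ and $C\in\mathcal C$ satisfy $C(g(s,x))>C_{h(x)}+\gamma$, some $s'\in G_h$ satisfies*
$$\phi_h(s)-\phi_h(s')\ \ge\ 1+\ln\frac1{q(s'\mid s,x,C)}.\tag{2}$$

Thus a teacher who knows $h$ needs at most $m$ corrections, of total description length at most $m$. A $(0,0)$-correctable learner never pays more than any $h$ if it is left in its initial state.

**LEMMA 1.**

*(a) If $\mathcal C=\mathcal C_{\mathcal S}$ is hereditary and $d<\infty$, there is a $(3d,0)$-correctable learner.*

*(b) Suppose that $\mathcal C\subseteq\{0,1\}^Y$, and that a deterministic learner predicting single labels pays at most $m$ on every sequence on which some $h\in\mathcal H$ pays nothing. Then there is an $(m,0)$-correctable learner that uses it as a black box.*

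*(c) For any cost model with $\mathrm{sm}_\gamma(\mathcal H)<\infty$, there is an $(\mathrm{sm}_\gamma(\mathcal H),\gamma)$-correctable learner.*

**Proof**

(a) We adapt the standard optimal algorithm [13]. The states are the nonempty sets $V\subseteq\mathcal H$, starting from $\mathcal H$. Given $x$, put $V_y=\{h\in V:h(x)=y\}$ and $n=\dim(V)$. Predict a label $y_0$ maximizing $\dim(V_y)$ among labels with $\{y\}\in\mathcal S$. If there is no such label, every cost vector is constant and the claim is trivial.

Given $C$, let $S\in\mathcal S$ be its set of labels with less than maximal cost. Call $y\in S\setminus\{y_0\}$ a *candidate* if $V_y\ne\emptyset$, and put $\delta_y=n-\dim(V_y)\le n$.

Every candidate has $\delta_y\ge1$. Otherwise $V_y$ and $V_{y_0}$ would both have dimension $n$, and the root $(x,\{y_0\},\{y\})$ would give a shattered tree of depth $n+1$.

For $1\le i\le n$, fewer than $2^{i+1}$ candidates have $\delta_y\le i$. Otherwise, take $2^{i+1}$ of them and split them repeatedly into halves. All the resulting sets belong to $\mathcal S$ by heredity, so they form an $\mathcal S$-tree of depth $i+1$ on the single instance $x$. Below the leaf for $y$, attach a tree of depth $n-i$ shattered by $V_y$. This again gives a shattered tree of depth $n+1$.

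There are therefore finitely many candidates, and
$$\sum_y e^{-2\delta_y}\le\sum_{i\ge1}2^{i+1}e^{-2i}<1.$$
Let $q$ choose $V_y$ with probability proportional to $e^{-2\delta_y}$, so that $q(V_y)\ge e^{-2\delta_y}$. If there are no candidates, it keeps $V$.

Take $G_h=\{V:h\in V\}$ and $\phi_h=3\dim$. If $h\in V$ and $C_{y_0}>C_{h(x)}$, then $y=h(x)$ is a candidate. Moving to $V_y$ lowers $\phi_h$ by $3\delta_y\ge1+2\delta_y$, which gives Eq. 2.

(b) A state is a list of examples, initially empty. The prediction is that of the given learner after this list, and is arbitrary where that learner is undefined. The only correction appends the current example. Let $G_h$ consist of the lists on which $h$ always pays 0 and the learner always pays 1. Take $\phi_h$ to be $m$ minus the length of the list.

(c) The states and the sets $G_h$ are as in (a). By Definition 2, for every $V$ and $x$ there is a $g$ with $\mathrm{sm}_\gamma(V[x,g,C])<\mathrm{sm}_\gamma(V)$ for all $C$. Predict this $g$, as in [17]. The only correction moves to $V[x,g,C]$, or keeps $V$ if that set is empty. Take $\phi_h=\mathrm{sm}_\gamma$. **Q.E.D.**

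### 3.2 Cost-proportionate correction

No teacher is available, so the corrections must be guessed. Enumerating guesses is a classical device [5, 4, 11]. We instead make them by cost-proportionate rejection sampling [18], applied to the cost of the component's own prediction. The process is shown in Figure 1.

> **Input:** a component learner $A$ and a rate $\varepsilon\in(0,1/2]$.
>
> 1. Let $s$ be the initial state.
> 2. **For** $t=1,2,\dots$ **do**
>    - (a) Predict $g_t=g(s,x_t)$ and receive $C_t$.
>    - (b) Accept the example with probability $\varepsilon C_t(g_t)$.
>    - (c) If it is accepted, replace $s$ by a draw from $q(\cdot\mid s,x_t,C_t)$.

**Figure 1: The process $P(A,\varepsilon)$**

A *trajectory* records the acceptances and the states. On a fixed finite sequence of examples, $P(A,\varepsilon)$ is a distribution on finitely many trajectories.

**LEMMA 2.** *Let $A$ be $(m,\gamma)$-correctable. Fix a sequence of $T$ examples and $h\in\mathcal H$, and put $c_t=C_t(h(x_t))$. For every $p\in[\varepsilon,1]$ there is a distribution $Q$ on trajectories such that*
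$$\mathrm E_Q\sum_t\big(C_t(g_t)-c_t\big)_+\le\gamma T+\frac mp,\tag{3}$$
$$\mathrm{KL}\big(Q\,\|\,P(A,\varepsilon)\big)\le m\Big(1+\ln\frac p\varepsilon\Big)+2\varepsilon\big(L(h)+\gamma T\big).\tag{4}$$

**Proof**

Call a round *bad* if $C_t(g_t)>c_t+\gamma$. Under $Q$, a bad round is accepted with probability $pC_t(g_t)$ and is then followed by a correction satisfying Eq. 2. Other rounds are never accepted.

The state stays in $G_h$. Summing Eq. 2 shows that there are at most $m$ acceptances, and that the values $\ln(1/q)$ of the corrections sum to at most $m$. Taking the expected number of acceptances gives
$$p\,\mathrm E_Q\sum_{t\text{ bad}}C_t(g_t)\le m.$$
Every other round contributes at most $\gamma$ to the left side of Eq. 3, which proves that inequality.

Now consider the log-likelihood ratio of a trajectory drawn from $Q$. An accepted round contributes $\ln(p/\varepsilon)+\ln(1/q)$. A rejected bad round contributes at most 0, since $p\ge\varepsilon$. Any other round contributes
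$$-\ln\big(1-\varepsilon C_t(g_t)\big)\le2\varepsilon(c_t+\gamma).$$
Summing gives Eq. 4. **Q.E.D.**

### 3.3 Paired stochastic ensembles

Lemma 2 provides coarse approximations of $h$ with small divergence and fine ones with larger divergence. Competing directly with the finest loses a logarithmic factor. We therefore compare each level of approximation with the previous one, as in algorithmic chaining [10].

There are two obstacles. First, differences between levels put negative mass on some predictions. Second, Eq. 3 is one-sided, so two levels can be far apart if one of them often pays less than $h$.

The method PSE in Figure 2 deals with the first obstacle by clipping. Its quantities $\ell_t-C_t(g)$ are the example weights of GBSE [1]. The linear multiplicative update follows [6, 12], and the clipping rule is that of Orabona and Pál [14]. Clipping can only lower the cost charged to a component, so it preserves Eq. 3. The second obstacle is handled in the proof: whatever a level saves relative to $h$ pays for the extra variance that it causes.

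> **Input:** processes $P_0,\dots,P_J$ as in Figure 1, and step sizes $\eta_0,\dots,\eta_J\in(0,1/2]$.
>
> 1. Keep weights $W_0(s)$ on the states of $P_0$. For $j\ge1$, keep weights $W_j(s,s')$ on pairs of states of $P_j$ and $P_{j-1}$. Initially $W_j$ puts mass $2^{-j-1}$ on the initial state or pair.
> 2. **For** $t=1,2,\dots$ **do**
>    - (a) Receive $x_t$, and write $g_s$ for the prediction of state $s$. For each prediction $g$, set
>    $$b(g)=\eta_0\sum_sW_0(s)I(g_s=g)+\sum_{j\ge1}\eta_j\sum_{s,s'}W_j(s,s')\big[I(g_s=g)-I(g_{s'}=g)\big].$$
>    - (b) Predict the mixture $\pi_t=\sum_g b(g)_+\,g\,\big/\sum_g b(g)_+$.
>    - (c) Receive $C_t$. Set $w_t(g)=\ell_t-C_t(g)$ if $b(g)>0$, and $w_t(g)=(\ell_t-C_t(g))_+$ otherwise.
>    - (d) Multiply $W_0(s)$ by $1+\eta_0w_t(g_s)$. For $j\ge1$, multiply $W_j(s,s')$ by $1+\eta_j\big(w_t(g_s)-w_t(g_{s'})\big)$.
>    - (e) Redistribute the weights according to the transition probabilities of the processes on $(x_t,C_t)$, independently in the two coordinates of a pair.

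**Figure 2: Method *PSE (Paired Stochastic Ensembles)***

All values of $w_t$ lie in $[\ell_t-1,\ell_t]$, so all multipliers are at least $1/2$. Hence $\sum_g b(g)=\eta_0\sum_sW_0(s)>0$, and step (b) is well defined. Only finitely many weights are nonzero at any time.

**THEOREM 1.** *Fix a finite sequence of examples and numbers $c_t\in[0,1]$. Suppose that for $j=0,\dots,J$ there is a distribution $Q_j$ on trajectories with*
$$\mathrm{KL}(Q_j\|P_j)\le\kappa_j,\qquad \mathrm E_{Q_j}\sum_t\big(C_t(g_t)-c_t\big)_+\le a_j.$$
*Let $M$ be the total cost of PSE, and put $\kappa_{-1}=0$ and $a_{-1}=M$. Then*
$$M-\sum_tc_t\le a_J+\sum_{j=0}^J\beta_j,\qquad\text{where}\quad \beta_j=\frac{\kappa_j+\kappa_{j-1}+j+1}{\eta_j}+2\eta_j(a_j+a_{j-1}).$$

In words, approximations that are accurate on one side only are enough for a chaining bound.

**Proof**

Step (d) changes the total weight by $\sum_gb(g)w_t(g)$. The terms with $b(g)>0$ sum to zero by the definition of $\pi_t$. The other terms are nonpositive, because $w_t(g)\ge0$ there. Step (e) preserves the total weight, which therefore never exceeds 1.

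Once the sequence is fixed, so are the functions $w_t$. For a trajectory of $P_j$, define the clipped cost $z_{j,t}=\ell_t-w_t(g_t)$. It equals either $C_t(g_t)$ or $\min\{C_t(g_t),\ell_t\}$, and so lies in $[0,C_t(g_t)]$. Regard the learner as level $-1$, with a single trajectory and $z_{-1,t}=\ell_t$. Then for every $j\ge-1$,
$$\mathrm E_{Q_j}\sum_t(z_{j,t}-c_t)_+\le a_j.$$
Put $r_j=\mathrm E_{Q_j}\sum_t(z_{j,t}-c_t)$. The identity $|u|=2u_+-u$ gives
$$\mathrm E_{Q_j}\sum_t|z_{j,t}-c_t|\le2a_j-r_j.\tag{5}$$

Let $\Delta_{j,t}=z_{j-1,t}-z_{j,t}\in[-1,1]$. The multiplier at level $j$ in step (d) is $1+\eta_j\Delta_{j,t}$. The final weight of this level is thus
$$2^{-j-1}\,\mathrm E_{P_j\otimes P_{j-1}}\prod_t(1+\eta_j\Delta_{j,t})\le1.$$
Apply Eq. 1 with $Q_j\otimes Q_{j-1}$, and use $\ln(1+u)\ge u-u^2$ for $u\ge-1/2$. We obtain
$$r_{j-1}-r_j\le\frac{\kappa_j+\kappa_{j-1}+j+1}{\eta_j}+\eta_j\,\mathrm E_{Q_j\otimes Q_{j-1}}\sum_t\Delta_{j,t}^2.$$
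Now $\Delta_{j,t}^2\le|\Delta_{j,t}|\le|z_{j,t}-c_t|+|z_{j-1,t}-c_t|$. Substituting Eq. 5 and rearranging gives
$$(1+\eta_j)\,r_{j-1}\le(1-\eta_j)\,r_j+\beta_j.$$
Consequently $(r_{j-1})_+\le(r_j)_++\beta_j$. Sum this over $j$, and note that $r_{-1}=M-\sum_tc_t$ and $(r_J)_+\le a_J$. **Q.E.D.**

### 3.4 Performance guarantee in terms of the best cost

For an $(m,0)$-correctable learner, one process can serve at every level. We run PSE in phases $J=1,2,\dots$. Phase $J$ starts afresh with
$$P_0=\dots=P_J=P(A,2^{-J}),\qquad\eta_j=\tfrac12\,2^{(j-J)/2}.$$
It ends as soon as the cost paid during the phase reaches $2^Jm$.

**THEOREM 2.** *Let $A$ be $(m,0)$-correctable, with $m\ge1$. On every sequence, at every time and for every $h\in\mathcal H$, phased PSE satisfies*
$$M-L(h)\le500\sqrt{mL(h)}+500^2\,m.$$
*In particular, this applies with $m=3d$ to a hereditary cost model with $1\le d<\infty$. It also applies to any $\{0,1\}$-valued cost model that has a deterministic learner with mistake bound $m$.*

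**Proof**

Consider phase $J$, complete or not, and put $\Lambda=2^Jm$. The learner pays at most $\Lambda+1\le2\Lambda$ in this phase. If $h$ pays more than $\Lambda$, the regret in the phase is at most 1.

Otherwise, apply Lemma 2 to the examples of the phase, with $\varepsilon=2^{-J}$ and $p=2^{j-J}$. This gives distributions $Q_j$ with
$$a_j=2^{J-j}m,\qquad\kappa_j=(j+3)m.$$
We have $a_{j-1}\le2a_j$ for all $j\ge0$, and $\kappa_j+\kappa_{j-1}+j+1\le(3j+6)m$. Hence
$$\beta_j\le(6j+15)\,2^{(J-j)/2}m.$$
Since $\sum_{j\ge0}(6j+15)2^{-j/2}<101$ and $a_J=m$, Theorem 1 bounds the regret in the phase by $102\cdot2^{J/2}m$. This bound therefore holds in both cases.

Now let $J$ be the last phase begun. Summing over phases gives $M-L(h)\le349\cdot2^{J/2}m$. If $J\ge2$, the preceding phase shows that $M\ge2^{J-1}m$, and so
$$M-L(h)\le500\sqrt{mM}.\tag{6}$$
If $J=1$, then $M\le3m$ and Eq. 6 holds trivially.

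Eq. 6 implies $\sqrt M\le\sqrt{L(h)}+500\sqrt m$. Substituting this into its right side proves the bound. The two special cases follow from Lemma 1(a) and (b). **Q.E.D.**

### 3.5 Performance guarantee for arbitrary cost models

For a general cost model, we use a different tolerance at each level.

**THEOREM 3.** *Let $\mathcal C$ be any cost model. Fix $T\ge1$ and $J\ge0$, and let $1\le D_0\le\dots\le D_J<\infty$ satisfy $D_j\ge\mathrm{sm}_{2^{-j}}(\mathcal H)$. Then*
$$R(T,T)\le2^{1-J}T+22\sum_{j=0}^J\sqrt{(j+1)\,2^{-j}D_jT}.$$
*If $\mathrm{sm}_\gamma(\mathcal H)=O(\gamma^{-\alpha})$ for some $\alpha>0$, it follows that*
$$R(T,T)=\begin{cases}O(\sqrt T),&\alpha<1,\\ O(\sqrt T\log^{3/2}T),&\alpha=1,\\ O\big(T^{\alpha/(\alpha+1)}\log^{1/(\alpha+1)}T\big),&\alpha>1.\end{cases}$$
*Here the constants depend on $\alpha$ and on the constant in the assumption.*

Under the same assumption, the bound of [16, 17] has exponent $(\alpha+1)/(\alpha+2)$, which is strictly larger for every $\alpha>0$. At $\alpha=1$, for example, the exponent drops from $2/3$ to $1/2$.

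**Proof**

First suppose that $(j+1)D_j\le2^{-j}T$ for all $j\le J$. Let $A_j$ be the $(D_j,2^{-j})$-correctable learner from Lemma 1(c). Run PSE with
$$P_j=P\Big(A_j,\frac{D_j}{2T}\Big),\qquad\eta_j=\frac12\sqrt{\frac{(j+1)2^jD_j}{T}}.$$
For any $h$, Lemma 2 with $p=2^jD_j/T$ gives $a_j=2^{1-j}T$ and $\kappa_j=(j+4)D_j$. Again $a_{j-1}\le2a_j$ for all $j\ge0$, and $\kappa_j+\kappa_{j-1}+j+1\le8(j+1)D_j$. Thus
$$\beta_j\le(16+6)\sqrt{(j+1)2^{-j}D_jT},$$
and Theorem 1 gives the bound.

Otherwise, let $i$ be the first index at which the supposition fails. Term $i$ of the claimed bound exceeds $22\cdot2^{-i}T$. If $i=0$, the claim is trivial. If $i\ge1$, it follows from the bound just proved for $J=i-1$, whose first term is $4\cdot2^{-i}T$.

For the rates, take $D_j=O(2^{\alpha j})$. Choose $2^J$ of order $T$ when $\alpha\le1$, and of order $(T/\log T)^{1/(\alpha+1)}$ when $\alpha>1$. **Q.E.D.**

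## 4. OPTIMALITY OF THE GUARANTEES

We now compare the guarantees with what any learner can achieve. The lower bounds use random sequences drawn independently of the learner, so they also apply to learners with internal randomness.

### 4.1 Hereditary cost models

**THEOREM 4.** *There is a universal constant $K$ such that, for every label set, every hereditary cost model, every class $\mathcal H$ of dimension $d$, and all $0\le L\le T$,*
$$\frac1{10}\min\{T,\ d+\sqrt{dL}\}\ \le\ R(T,L)\ \le\ K\min\{T,\ d+\sqrt{dL}\}.$$
*When $d=\infty$, the minimum is read as $T$. A single learner attains the upper bound for all $T$ and $L$.*

Thus one integer determines the difficulty of the problem at every horizon and every noise level.

**Proof**

The upper bound follows from Theorem 2 and the trivial bound $T$. If $d=0$, it follows from Lemma 1(a) and the remark after Definition 3, and the zero cost vector gives the lower bound.

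For $d\ge1$ we use the repetition argument of [4]. Put $n=\min\{d,T\}$, and let $r$ be the largest odd integer not exceeding $\max\{1,L/n\}$. Then
$$nr\le T,\qquad n(r-1)/2\le L,\qquad r\ge\tfrac13\max\{1,L/n\}.$$

Walk down a shattered tree of depth $n$. At a node $(x,A_0,A_1)$, present $x$ for $r$ rounds. In each round draw a fair bit $\sigma$ and use the costs $C_y=I(y\notin A_\sigma)$. Then take the branch given by the majority of the $r$ bits. After reaching a leaf, fill any remaining rounds with zero costs.

Since $A_0$ and $A_1$ are disjoint, the learner's expected cost is at least $r/2$ at each node. The hypothesis realizing the path pays $(r-|Z|)/2$ there, where $Z$ is a sum of $r$ independent random signs. As $r$ is odd, its total cost is always at most $n(r-1)/2\le L$.

Khintchine's inequality gives $\mathrm E|Z|\ge\sqrt{r/2}$. The expected regret is therefore at least
$$n\sqrt{r/8}\ \ge\ \sqrt{n\max\{n,L\}/24}\ \ge\ \tfrac1{10}\min\{T,\ d+\sqrt{dL}\}.$$
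**Q.E.D.**

### 4.2 Arbitrary cost models

**THEOREM 5.** *For every $\alpha>0$ and $T\ge2^{\alpha+1}$, there is a problem with at most three labels such that $\mathrm{sm}_\gamma(\mathcal H)\le\gamma^{-\alpha}$ for all $\gamma\in(0,1]$ and*
$$R(T,T)\ge\tfrac1{10}\,T^{\max\{1/2,\ \alpha/(\alpha+1)\}}.$$

Hence no bound that depends only on $T$ and the sequential minimax dimension can improve the exponents of Theorem 3.

**Proof**

For $\alpha\le1$, take two constant hypotheses with unrestricted costs. Then $\mathrm{sm}_\gamma\le1$ and $d=1$, so Theorem 4 applies.

For $\alpha>1$, put $\theta=T^{-1/(\alpha+1)}\le1/2$ and $n=\lfloor\theta T\rfloor=\lfloor\theta^{-\alpha}\rfloor$. Let $Y=\{0,1,\bot\}$, and let $\mathcal H$ consist of all $\{0,1\}$-valued functions on $n$ points. The cost vectors have $C_\bot=\theta$ and $(C_0,C_1)\in\{(0,0),(0,1),(1,0)\}$.

For $\gamma>\theta$, predicting $\bot$ shows that $\mathrm{sm}_\gamma=0$. For $\gamma\le\theta$, consider a subclass $V$ obtained by fixing the values at some points. Predict the fixed value at such a point, and 0 elsewhere. Then $V[x,g,C]$ is either empty or fixes one more value. By induction, $\mathrm{sm}_\gamma(\mathcal H)\le n\le\gamma^{-\alpha}$.

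Draw $h$ uniformly and present the points in order. In each round, with probability $2\theta$, *reveal* the current point $x$ by charging 1 to the label $1-h(x)$, and move to the next point. Otherwise use $(C_0,C_1)=(0,0)$ and stay. After $n$ revelations, always use $(0,0)$.

The hypothesis $h$ pays nothing. Up to the last revelation, every prediction has conditional expected cost $\theta$, which is half the probability of a revelation. The expected regret is therefore at least
$$\tfrac12\,\mathrm E\min\{n,\mathrm{Bin}(T,2\theta)\}\ \ge\ n/4\ \ge\ \theta T/8.$$
Here we used the fact that a median of this binomial is at least $\lfloor2\theta T\rfloor\ge n$. **Q.E.D.**

### 4.3 Skewed cost ranges

The largest gains reported in [1] occur on data with very uneven costs. Suppose, then, that each instance has a known importance $\omega(x)\in(0,1]$, and that its cost vector is $\omega(x)C$ with $C\in\mathcal C_{\mathcal S}$. Let $\rho=\sup\omega/\inf\omega$. Let $D$ be the optimal worst-case total cost over sequences on which some hypothesis pays nothing.

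When $\rho=1$, Theorem 4 gives regret $O(D+\sqrt{DL})$. This relation fails when $\rho$ is large.

**THEOREM 6.** *If $D$ and $\rho$ are finite, regret $O(BD+\sqrt{BDL})$ is attainable against hypotheses of cost at most $L$, where $B=1+\lfloor\log_2\rho\rfloor$. Conversely, for every integer $J\ge2$ there is an importance weighted classification problem with a finite class, $\rho=(8J)^{J-1}$ and $D\le3$, in which every learner can be forced to have regret at least $J/8$ against a hypothesis of cost at most $J$.*

Since $J=\Theta(\log\rho/\log\log\rho)$, the factor $B$ is necessary up to a factor of $\log\log\rho$.

**Proof**

Partition the instances into at most $B$ groups, each with importances in an interval $(\theta/2,\theta]$. If $\mathcal H$ has dimension $d'$ on a group, a random path in a shattered tree shows that $D\ge\theta d'/4$. Run the learner of Theorem 4 separately on each group, with the costs divided by $\theta$. If $h$ pays $L'$ on a group, the regret there is $O(D+\sqrt{DL'})$. The Cauchy–Schwarz inequality gives the first claim.

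For the second claim, put $n_j=N(8J)^{J-j}$ for $1\le j\le J$, and $n=\sum_jn_j$. Choose the integer $N$ so large that $N\ge2+\log_2(4n)$. The instances are the internal nodes of a complete binary tree of depth $n$. Its levels are divided, from the top, into blocks of sizes $n_1,\dots,n_J$. Nodes in block $j$ have importance $1/n_j$.

The labels are 0, 1 and the leaves. Each leaf $u$ *keeps* each of its ancestors independently with probability $3/4$. Define $h_u(x)$ to be the direction from $x$ towards $u$ if $u$ keeps $x$, and the label $u$ otherwise. We fix an outcome with two properties.

1. For each $j<J$, each node $v$ at depth $n_1+\dots+n_j$, and each set of $8n_{j+1}$ ancestors of $v$, fewer than $4n$ leaves below $v$ keep the whole set.
2. Averaged over the leaves, the total importance of the ancestors not kept is at most $3J/8$.

In the first property, the expected number of such leaves is at most $(4(3/4)^8)^{n_{j+1}}\le1/2$. By independence, the probability of having at least $4n$ of them is at most $2^{-4n}$. There are at most $4^n$ choices of node and set, so the property fails with probability at most $4^{-n}$. The average in the second property has expectation $J/4$, so that property fails with probability at most $2/3$. A suitable outcome therefore exists.

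Present the path to a uniformly random leaf $u$, with each node labeled by the direction taken. The learner's expected cost is at least $J/2$. The cost of $h_u$ is at most $J$, and at most $3J/8$ on average. This gives regret at least $J/8$.

It remains to show that $D\le3$. On a sequence where the target pays nothing, every round with a positive cost to the learner, which we call a *mistake*, reveals the target's label. Maintain the hypotheses consistent with these labels. If one remains, follow it. Otherwise predict whichever of 0 and 1 more of them predict.

A mistake whose correct label is a leaf identifies the target, and so occurs at most once. Call the other mistakes *ordinary*. Each of them at least halves the remaining set and occurs at a kept node of the target's path. Their depths strictly increase, because after such a mistake no remaining hypothesis gives a wrong direction at that node or above it.

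Let $j<J$ be the first block with at least $8n_{j+1}$ ordinary mistakes, or let $j=J$ if there is none. Ordinary mistakes cost at most $1/J$ in each earlier block, and at most 1 in block $j$. After the first ordinary mistake below block $j$, the first property leaves fewer than $4n$ hypotheses. The mistakes not yet counted therefore number at most $2+\log_2(4n)\le N$, and each costs at most $1/N$. Hence $D\le3$. **Q.E.D.**

## 5. DISCUSSION

Stochastic ensembles were used in [1] because their expected cost is linear in the mixture. The same linearity lets PSE combine signed comparisons between components into one prediction. The hypothesis class enters only through the correctable learner. This is why the bounds remain valid for infinite label sets on which uniform convergence fails.

Several questions remain. PSE may maintain exponentially many states, and we have not tried to optimize its constants. Theorem 4 is tight for each class, whereas Theorem 3 is tight only in the worst case over problems, and only up to logarithmic factors when $\alpha\ge1$. For skewed cost ranges, Theorem 6 shows that the noise-free cost does not determine the regret, and we do not know a combinatorial quantity that does. Finally, all our results assume that the whole cost vector is revealed. It would be interesting to know whether paired ensembles can also be used when only the cost of the chosen label is observed.

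## 6. REFERENCES

[1] N. Abe, B. Zadrozny, and J. Langford. An iterative method for multi-class cost-sensitive learning. In *Proceedings of KDD*, 2004.

[2] N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor, and E. Yogev. Adversarial laws of large numbers and optimal regret in online classification. In *Proceedings of STOC*, 2021.

[3] S. Ashkezari and S. Ben-David. Optimal multiclass online regret with arbitrary label spaces. arXiv:2610.32339, 2026.

[4] S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. In *Proceedings of COLT*, 2009.

[5] N. Cesa-Bianchi, Y. Freund, D. P. Helmbold, and M. K. Warmuth. On-line prediction and conversion strategies. *Machine Learning*, 25, 1996.

[6] N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66, 2007.

[7] A. Daniely, S. Sabato, S. Ben-David, and S. Shalev-Shwartz. Multiclass learnability and the ERM principle. *Journal of Machine Learning Research*, 16, 2015.

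[8] Y. Filmus, S. Hanneke, I. Mehalel, and S. Moran. Optimal prediction using expert advice and randomized Littlestone dimension. In *Proceedings of COLT*, 2023.

[9] Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55, 1997.

[10] P. Gaillard and S. Gerchinovitz. A chaining algorithm for online nonparametric regression. In *Proceedings of COLT*, 2015.

[11] S. Hanneke, S. Moran, V. Raman, U. Subedi, and A. Tewari. Multiclass online learning and uniform convergence. In *Proceedings of COLT*, 2023.

[12] W. M. Koolen and T. van Erven. Second-order quantile methods for experts and combinatorial games. In *Proceedings of COLT*, 2015.

[13] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2, 1988.

[14] F. Orabona and D. Pál. Coin betting and parameter-free online learning. In *Advances in Neural Information Processing Systems 29*, 2016.

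[15] A. Rakhlin, K. Sridharan, and A. Tewari. Online learning via sequential complexities. *Journal of Machine Learning Research*, 16, 2015.

[16] V. Raman, U. Subedi, and A. Tewari. Online learning with set-valued feedback. In *Proceedings of COLT*, 2024.

[17] V. Raman, U. Subedi, and A. Tewari. A unified theory of supervised online learnability. In *Proceedings of ALT*, 2025.

[18] B. Zadrozny, J. Langford, and N. Abe. Cost-sensitive learning by cost-proportionate example weighting. In *Proceedings of ICDM*, 2003.
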